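# An Optimal $1/k^2$ Convergence Rate for Distributed Two-Time-Scale Gradient Methods with a Fixed Dithered Quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth, strongly convex optimization over a network in which each agent transmits a $b$-bit rounding of every coordinate of its current iterate. Vasconcelos, Doan and Mitra obtained the rate $\mathcal O(\ln^2k/\sqrt k)$ for the distributed two-time-scale gradient method in this setting, and later work reports $\mathcal O(1/k)$ under an additional condition. We obtain $\mathcal O(1/k^2)$ for every $b\ge1$, with a fixed grid and without encoder or decoder memory. The method uses one shared random number per round, an average-preserving update, and infrequent gradient steps. We also show that the original update attains $\mathcal O(\ln^4k/k^2)$ when its rounding thresholds follow a deterministic schedule. Lower bounds valid for every output rule show that the exponent $2$ is optimal in both cases.

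## 1. Introduction

Networks of sensors, robots and edge devices often have to fit a single model to data that are spread among them. A standard approach combines local gradient steps with averaging among neighbors [1]. On digital links the exchanged estimates must be quantized. The simplest option is to round the current iterate to a grid known in advance. We call such a scheme *stateless*, since a message can be produced and read without any record of earlier messages.

The rounding error of a stateless scheme does not vanish near the solution, and two-time-scale methods attenuate it with a second step size. For strongly convex problems, the rate $k^{-1/3}$ was obtained up to logarithms in [2], and rates arbitrarily close to $k^{-1/2}$ in [3]. Vasconcelos, Doan and Mitra [4] obtained $\mathcal O(\ln^2k/\sqrt k)$ with a constant number of bits, and the logarithm was removed in [5]. The recent study [6] likewise gives a squared error of order $k^{-1/2}$ under communication noise, and leaves consensus-only rounds to future work. The fastest published rate we know for this method is $\mathcal O(1/k)$, reported by Dutta and Doan [7] under an additional sufficient condition.

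Linear convergence with finitely many bits is possible with a different architecture [8]–[10]. There, senders and receivers maintain synchronized reconstructions of the transmitted variables and quantize the innovations on shrinking grids. Those methods are faster than ours. Our subject is the best rate available without such reconstructions, which is the setting of [4].

Our main contribution is to show that this rate has exponent $2$ once the dithers, that is, the numbers that decide the direction of rounding, are treated as a design choice. Theorem 1 keeps the random quantizer of [4], lets the agents share its dither, and changes one term of the update. Theorem 2 keeps the update and replaces the dither by a deterministic schedule. Both use non-monotone step sizes. Theorem 3 gives the corresponding lower bounds.

Several ingredients are known. The average-preserving update is due to Frasca et al. [11]. Lu and De Sa [12] use it in decentralized learning and observe that shared rounding randomness reduces the quantization error; see also [13] for correlated quantization. Increasingly long consensus phases between gradient steps appear in [14]. The schedule of Theorem 2 borrows from pulse-width modulation and symmetric splitting [15]. To our knowledge, the rates, the exactly balanced schedule and the lower bounds are new.

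### 1.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathbf 1$ for the vector of ones. A bar denotes an average over the agents. Constants hidden in $\mathcal O(\cdot)$ in the theorems are absolute.

## 2. Problem formulation

A group of $n\ge2$ agents seeks the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$
where only agent $i$ knows $f_i$.

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 2.** The agents know an $R>0$ such that $x^*-\nabla f_i(x^*)/L\in\mathcal X:=[-R,R]^d$ for all $i$.

**Remark 1.** The bound $\|\nabla f_i\|\le C$ in [4] cannot hold on all of $\mathbb R^d$ under strong convexity, and [4, Remark 1] suggests enforcing it by a projection. We include a projection explicitly and need the bound only at the origin. Indeed, if $\|\nabla f_i(0)\|\le C$ for all $i$, then $\|x^*\|\le C/\mu$. Since a gradient step of size $1/L$ is nonexpansive, Assumption 2 holds with $R=2C/\mu$.

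The agents communicate over a connected undirected graph, sending $b$ bits per coordinate in each round. The weight matrix $A=[a_{ij}]$ is symmetric and doubly stochastic, with $a_{ij}=0$ for distinct non-adjacent agents. Its second largest eigenvalue is $\sigma_2<1$, and $\delta=1-\sigma_2\in(0,2]$.

### 2.1 Dithered quantization

Fix a range $r>0$, and put $B=2^b-1$ and $\Delta=2r/B$. Let $[x]$ be the point of $[-r,r]$ nearest to $x$. For a dither $u\in[0,1)$, define
$$\mathcal Q(x,u)=-r+\Delta\left\lfloor\frac{[x]+r}{\Delta}+u\right\rfloor .$$
This function is nondecreasing in $x$ and takes at most $2^b$ values. When $u$ is uniform and $|x|\le r$, it is the random quantizer of [4], written in dithered form [16]. Vectors are quantized coordinatewise.

**Proposition 1.** *If $u$ is uniform on $[0,1)$, then $\mathbf E\,\mathcal Q(x,u)=[x]$, and for all real $x,x'$,*
$$\mathbf E\big(\mathcal Q(x,u)-\mathcal Q(x',u)\big)^2\le|x-x'|^2+\Delta|x-x'|,\tag{1}$$
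$$\mathbf P\big(\mathcal Q(x,u)\ne\mathcal Q(x',u)\big)\le|x-x'|/\Delta.\tag{2}$$

*Proof.* The first claim follows from $\mathbf E\lfloor y+u\rfloor=y$. For $x\ge x'$, the difference $\mathcal Q(x,u)-\mathcal Q(x',u)$ is a nonnegative multiple of $\Delta$. It is at most $x-x'+\Delta$, and its mean is at most $x-x'$. Both inequalities follow. ∎

Thus, with a common dither, the difference of two messages vanishes in mean square as their inputs approach each other.

### 2.2 Distributed two-time-scale gradient methods

Agent $i$ starts from $x_0^i=0$ and sends $q_k^i=\mathcal Q(x_k^i,u_k^i)$ in round $k$. The *original update* of [2], [4] is
$$x_{k+1}^i=\Pi_k\Big[x_k^i+\beta_k\Big(\sum_ja_{ij}q_k^j-x_k^i\Big)-\alpha_k\nabla f_i(x_k^i)\Big],\tag{3}$$
where $\Pi_k$ is either the identity or the projection onto $\mathcal X$. The *compensated update* subtracts the agent's own message instead of its state:
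$$x_{k+1}^i=\Pi_k\Big[x_k^i+\beta_k\Big(\sum_ja_{ij}q_k^j-q_k^i\Big)-\alpha_k\nabla f_i(x_k^i)\Big].\tag{4}$$

A *design* is a choice of step sizes, ranges, dithers and maps $\Pi_k$. It may be random and may depend on $A,L,\mu,R$, but not otherwise on the objective functions. Our designs have the following form.

> **Algorithm 1.** Set $x_0^i=z^i=0$ and $\lambda=1+\frac1{8\kappa}$. In epoch $s=1,2,\dots$, each agent performs three steps.
>
> a. *Gradient round:* one round with $\alpha=1/L$, $\beta=0$, and projection onto $\mathcal X$.
>
> b. *Consensus phase:* $m_s=\lceil\lambda^s\rceil$ rounds with $\alpha=0$ and no projection.
>
> c. *Output:* replace $z^i$ by the current iterate.

We write $z_k^i$ for the output held after $k$ rounds. As in [4], each agent stores one iterate and one output vector.

### 2.3 Two designs for the consensus phase

Consider a phase of $m\ge2$ rounds.

**Design I: shared dither.** Use update (4) with $r=2R$ and any $b\ge1$. In each round, all agents and coordinates use one fresh uniform dither. Put $\tau_t=t+128/\delta$. Independently of everything else, draw a common index $T\in\{0,\dots,m-1\}$ with $\mathbf P(T=t)$ proportional to $\tau_t^3$. In round $t=0,\dots,m-1$ of the phase, use
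$$\beta=\frac{32}{\delta\tau_t}\quad\text{if }t<T,\qquad\beta=0\quad\text{otherwise}.\tag{5}$$

**Design II: scheduled dither.** Color the agents with colors $1,\dots,\chi$ so that neighbors have different colors. One more than the maximum degree always suffices. Write $i\prec j$ if $i$ has a smaller color than $j$.

In increasing order of color, set $w_j=1+\sum_{i\prec j}a_{ij}\theta_i$ and choose $\theta_j\in[\frac13,\frac12]$ such that
$$2\theta_j+\frac{\theta_j}{w_j}\Big(a_{jj}\theta_j+\sum_{i\succ j}a_{ij}\Big)=1.\tag{6}$$
A root exists because the left side is at most $1$ at $\frac13$ and at least $1$ at $\frac12$. Since $1\le w_j\le\frac32$, the *gain* $g_j=\theta_j/w_j$ lies in $[\frac29,\frac12]$.

Use update (3) with $b=1$ and $r=4\chi R$. The message is $r$ if $x\ge r(1-2u)$ and $-r$ otherwise, so choosing a dither amounts to choosing a threshold. Put
$$N=\Big\lceil\frac{5\ln m}{\delta}\Big\rceil,\qquad M=2\Big\lfloor\frac m{4\chi N}\Big\rfloor .$$
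If $M<12\chi N$, use $\beta=0$ throughout the phase. Otherwise run $N$ blocks of $2\chi M$ rounds, and use $\beta=0$ in the remaining rounds. With $\gamma=1/(2\chi M)$ and $\eta=\gamma r$, a block is defined as follows.

- Round $t=0,\dots,2\chi M-1$ uses $\beta=\gamma/(1+(t+1)\gamma)$.
- The block consists of $2\chi$ slots of $M$ rounds, which activate the colors in the order $1,\dots,\chi,\chi,\dots,1$.
- In round $\ell=0,\dots,M-1$ of a slot, every inactive agent sends $(-1)^\ell r$, and every active agent $j$ uses the threshold
$$\frac{\eta}{1+t\gamma}\Big(a_{jj}\ell+\frac{2\ell-M}{g_j}\Big).\tag{7}$$

The phase starts in $[-R,R]$ and has $\beta<1$, so the states stay in a compact subinterval of $(-r,r)$ known in advance. Every prescribed threshold or forced message can therefore be realized by a deterministic dither in $[0,1)$. For $b>1$, the range $Br$ has middle bin $[-r,r]$ and gives the same iterates.

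### 2.4 Preliminary definitions and alternative representations

We measure the error by
$$\mathcal E_k=\frac1n\sum_{i=1}^n\mathbf E\big[f(z_k^i)-f(x^*)\big].$$
The expected error of any single agent is at most $n\mathcal E_k$.

During a consensus phase the coordinates evolve separately. For one coordinate, collect the states and messages in $x,q\in\mathbb R^n$. With $D=I-A$, the updates (3) and (4) become
$$x^+=(1-\beta)x+\beta Aq\qquad\text{and}\qquad x^+=x-\beta Dq,$$
respectively. Let $W=I-\frac1n\mathbf 1\mathbf 1^T$, so that $\delta W\preceq D\preceq2W$.

A phase has *accuracy* $\varepsilon$ if, for every initial vector $v\in[-R,R]^n$, its final vector $x$ satisfies $\mathbf E\|x-\bar v\mathbf 1\|^2\le n\varepsilon^2$.

## 3. Main results

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with Design I satisfies, for all $b\ge1$ and $k\ge1$,*
$$\mathcal E_k=\mathcal O\left(LdR^2\left[\frac{\kappa^4}{(1-\sigma_2)^2(2^b-1)^2k^2}+\frac{\kappa^6}{(1-\sigma_2)^4k^4}\right]\right).$$

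**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with Design II is deterministic, uses the original update (3) with one bit per coordinate, and satisfies, for all $k\ge2$,*
$$\mathcal E_k=\mathcal O\left(LdR^2\,\frac{\kappa^4\chi^4\ln^4k}{(1-\sigma_2)^4k^2}\right).$$

**Theorem 3.** *Fix a network, a horizon $k\ge1$, and a design with $0\le\alpha_t\le1/\mu$ and possibly time-varying ranges. Let $z_k^i$ be any function of $f_i$, the design, and all messages sent in the network in the first $k$ rounds. Suppose that one of the following holds.*

*(a) The update is (4), and in each round all agents use the same dither, with any dependence over time.*

*(b) The update is (4), all ranges are at least $R$, and each dither is uniform conditionally on the dithers of earlier rounds and on the step sizes, ranges and maps $\Pi_t$. The dependence within a round is arbitrary.*

*(c) The update is (3), with $\beta_t\ge0$ and $\beta_t+\mu\alpha_t\le1$. The dithers are arbitrary.*

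*Put $\nu=1$ in case (a) and $\nu=n$ otherwise. Then there are quadratic functions satisfying Assumptions 1 and 2 for which*
$$\mathcal E_k\ge\frac{\mu dR^2}{576\,\nu^2(2^b-1)^2k^2}.$$

**Remark 2.** To reach error $\epsilon$, the bounds in [4], [5] require at least order $\epsilon^{-2}$ rounds, and the rate in [7] requires order $\epsilon^{-1}$. Theorem 1 requires $\mathcal O(\epsilon^{-1/2})$ rounds. This is the order guaranteed for *unquantized* distributed gradient descent with standard diminishing step sizes; see [6, Section I-A]. Each agent also evaluates only $\mathcal O(\kappa\ln k)$ gradients in $k\ge2$ rounds.

Design I falls under case (a). For bounded $\kappa$ and $1/\delta$, and $k\ge\kappa B/\delta$, Theorem 1 is therefore tight simultaneously in $k$, $b$, $d$, $R$ and $n$. Case (b) shows that no other coupling of the agents' random roundings improves the exponent. Design II falls under case (c). We do not claim that the dependence on $\kappa$, $\delta$ or $\chi$, or the logarithm in Theorem 2, is optimal.

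**Remark 3.** Neither upper bound concerns independent rounding. Theorem 1 requires common randomness, which can be agreed upon before the objectives are known. Theorem 2 needs no randomness, but its schedule is computed from $A$ and its individual messages are not unbiased.

## 4. Analysis

This section bounds the accuracy of the two consensus phases.

**Lemma 1.** *A phase of $m$ rounds under Design I has accuracy*
$$\frac{182\,\Delta}{\delta m}+\Big(\frac{128}{\delta m}\Big)^2R.$$

*Proof.* Let $x_t$ be the process started at $v\in[-R,R]^n$ that uses $\beta_t=32/(\delta\tau_t)\le\frac14$ in every round. The phase returns $x_T$. Since $\mathbf 1^TD=0$, the average of $x_t$ always equals $\bar v$.

*Saturation.* One round changes an entry by at most $4R\beta_t\le R$. An agent whose state is at least $2R$ sends the largest possible message, so its state cannot increase. The same argument applies at $-2R$. Hence $\|x_t\|_\infty\le3R$ for all $t$.

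Fix a round with state $x$, and let $p=[x]$ be the conditional mean of $q$. If $p_i\ne x_i$, then $p_i$ lies between $\bar v$ and $x_i$, and $|x_i-p_i|\le R\le|p_i-\bar v|$. Therefore
$$x^TWp=\sum_i(x_i-\bar v)(p_i-\bar v)\ge\tfrac12\|Wx\|^2.\tag{8}$$

*Drift.* Conditionally on $x$, inequality (1) gives
$$\begin{aligned}\mathbf E\,q^TDq&=\tfrac12\sum_{i,j}a_{ij}\mathbf E(q_i-q_j)^2\\&\le x^TDx+\tfrac\Delta2\sum_{i,j}a_{ij}|x_i-x_j|\\&\le2\|Wx\|^2+\Delta\sqrt n\,\|Wx\|.\end{aligned}\tag{9}$$
The last step uses $|x_i-x_j|\le|x_i-\bar v|+|x_j-\bar v|$ and the Cauchy–Schwarz inequality.

Let $H(x)=x^TD^\dagger x$, where $D^\dagger$ is the pseudoinverse of $D$. Since $D^\dagger D=W$,
$$H(x^+)=H(x)-2\beta x^TWq+\beta^2q^TDq.$$
We have $2\beta^2\le\beta/2$ and $\beta^2\Delta\sqrt n\|Wx\|\le\frac\beta4\|Wx\|^2+n\beta^3\Delta^2$. Together with (8) and (9), these give
$$\mathbf E\big[H(x^+)\mid x\big]-H(x)\le-\tfrac\beta4\|Wx\|^2+n\beta^3\Delta^2.\tag{10}$$
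The noise term is cubic in $\beta$, whereas a uniform variance bound would give a quadratic term.

*Summation.* Put $h_t=\mathbf EH(x_t)/n$ and $y_t=\mathbf E\|Wx_t\|^2/n$. Then $y_t\ge\delta h_t$ and $h_0\le R^2/\delta$. Applying $y_t\ge\delta h_t$ to half of the negative term in (10) yields
$$h_{t+1}\le\Big(1-\frac4{\tau_t}\Big)h_t-\frac4{\delta\tau_t}y_t+\frac{32^3\Delta^2}{\delta^3\tau_t^3}.$$
Multiply by $\tau_t^4$, use $\tau^4(1-4/\tau)\le(\tau-1)^4$, and sum over $0\le t<m$. The terms in $h_t$ telescope, leaving
$$\sum_t\tau_t^3y_t\le\frac{\tau_0^4R^2}4+\frac{32^3\Delta^2}{4\delta^2}\sum_t\tau_t.$$
Since $\sum_t\tau_t\ge m^2/2$, convexity gives $\sum_t\tau_t^3\ge m^{-2}(\sum_t\tau_t)^3\ge\frac{m^2}4\sum_t\tau_t$. Also, $\sum_t\tau_t^3\ge\sum_{t=1}^mt^3\ge m^4/4$. Hence
$$\frac1n\mathbf E\|x_T-\bar v\mathbf 1\|^2=\frac{\sum_t\tau_t^3y_t}{\sum_t\tau_t^3}\le\frac{\tau_0^4R^2}{m^4}+\frac{32^3\Delta^2}{\delta^2m^2}.$$
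Taking square roots completes the proof. ∎

Update (3) does not preserve the average, and the states move while they are being transmitted. Design II handles this by making each slot approximately linear. The gains are chosen so that the product of the linear maps is exactly balanced.

For $1\le c\le\chi$, let $G_c=G_{2\chi+1-c}$ be the diagonal matrix with entry $g_j$ at each agent $j$ of color $c$ and zeros elsewhere. Define
$$P=(I+AG_{2\chi})\cdots(I+AG_1).$$

**Lemma 2.** *The matrix $P/2$ is doubly stochastic, and $\|Px/2\|\le(1-2\delta/9)\|x\|$ whenever $\mathbf 1^Tx=0$.*

The proof is given in Appendix B.

**Lemma 3.** *A phase of $m\ge2$ rounds under Design II has accuracy*
$$\frac{4900\,\chi^2R\ln^2m}{\delta^2m}.$$

*Proof.* Since $N\le10\ln m/\delta$, it suffices to prove accuracy $49\chi^2N^2R/m$. If $M<12\chi N$, then $m<24\chi^2N^2$. The idle phase has accuracy $R$, which is enough. Assume from now on that $M\ge12\chi N$.

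Within a block, put $y_t=(1+t\gamma)x_t$. The update becomes
$$y_{t+1}=y_t+\gamma Aq_t,$$
and $x=y/2$ at the end of the block.

*One slot.* Suppose that a slot starts with $\|y\|_\infty\le4R$. Let $j$ be an active agent, and let $w$ be its entry of $y$ at that time. In the variable $y$, its threshold (7) rises by at least $4\eta$ per round, while its entry moves by at most $\eta$. It therefore sends $r$ for some number $\ell^*\in\{0,\dots,M\}$ of rounds and $-r$ afterwards. Its net transmission is
$$S_j=\gamma\sum_\ell q_\ell^j=\eta(2\ell^*-M).$$

All neighbors of $j$ are inactive, and their messages cancel in pairs. For $\ell\le\ell^*$, its entry is thus $w+\eta a_{jj}\ell+\xi_\ell$ with $0\le\xi_\ell\le\eta$. The test for sending $r$ then reads
$$\eta(2\ell-M)\le g_j(w+\xi_\ell).$$
If $\ell^*<M$, the test fails at $\ell^*$, so $S_j\ge g_jw$. If $\ell^*>0$, it succeeds at $\ell^*-1$, so $S_j\le g_jw+3\eta$. When $\ell^*=M$ or $\ell^*=0$, the missing inequality follows from $g_j|w|\le2R=\eta M$.

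Inactive agents have zero net transmission because $M$ is even. Hence slot $c$ maps $y$ to $(I+AG_c)y$ plus an error of maximum norm at most $3\eta$.

*One block.* Every factor of $P$ is entrywise at least $I$. Any product of consecutive factors is therefore nonnegative and entrywise at most $P$, so its row sums are at most $2$.

Consider a block started at $x$. As long as the slot estimate applies, the accumulated error in $y$ is at most $2\chi\cdot2\cdot3\eta=6r/M$. At slot boundaries we then have
$$\|y\|_\infty\le2\|x\|_\infty+6r/M,\tag{11}$$
and the block returns $Px/2$ plus an error of maximum norm at most $3r/M$.

*The phase.* Since $P/2$ is stochastic, each block increases $\|x\|_\infty$ by at most $3r/M$. By induction over the slots, (11) gives $\|y\|_\infty\le2(R+3rN/M)\le4R$ at every slot boundary. The slot estimate therefore applies throughout.

The final vector is within $3rN/M$ of $(P/2)^Nv$ in maximum norm. Using Lemma 2 and $M\ge m/(4\chi N)$, we conclude that
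$$\frac{\|x-\bar v\mathbf 1\|}{\sqrt n}\le e^{-2\delta N/9}R+\frac{3rN}M\le\frac Rm+\frac{48\chi^2N^2R}m.\qquad∎$$

## 5. Proofs of the main theorems

The next lemma converts the accuracy of the consensus phases into an optimization bound. As in [4], it uses a Lyapunov function that combines the optimality and consensus errors.

**Lemma 4.** *Suppose that each phase $j$ completed within the first $k$ rounds has accuracy $E_1/m_j+E_2/m_j^2$. Then*
$$\mathcal E_k\le\frac{Ld}2\left(\frac{248\kappa^2E_1}k+\frac{961\kappa^2(R+8\kappa E_2)}{k^2}\right)^2.$$

*Proof.* Let $k_s$ be the number of rounds in the first $s$ epochs. Let $\bar v_s$ be the average state just after the gradient round of epoch $s$, with $\bar v_0=0$. Define
$$e_s=\big(\mathbf E\|\bar v_s-x^*\|^2\big)^{1/2},\qquad\varepsilon_s=\Big(\frac1n\sum_i\mathbf E\|x_{k_s}^i-\bar v_s\|^2\Big)^{1/2}.$$
Each phase starts in $\mathcal X$, and its randomness is independent of the past. Hence $\varepsilon_0=0$ and $\varepsilon_j\le\sqrt d\,(E_1\lambda^{-j}+E_2\lambda^{-2j})$ for every completed phase $j$.

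With the maps $F_i$ of Appendix A, we have $\bar v_{s+1}=\frac1n\sum_iF_i(x_{k_s}^i)$. Compare this with $\frac1n\sum_iF_i(\bar v_s)$. Proposition 2 and Minkowski's inequality give
$$e_{s+1}\le\rho e_s+\varepsilon_s,\qquad\rho=1-\frac1{2\kappa}\ge\frac12.$$
Thus $\mathcal V_s=e_s+2\varepsilon_s$ satisfies
$$\mathcal V_{s+1}\le\rho\mathcal V_s+2\varepsilon_{s+1},\qquad\mathcal V_0=\|x^*\|\le\sqrt d\,R.$$

Now let $s$ satisfy $k_s\le k<k_{s+1}$. Since $\rho\lambda^2\le1-\frac1{4\kappa}$, summing the geometric series gives
$$\mathcal V_s\le\sqrt d\,\big(8\kappa E_1\lambda^{-s}+(R+8\kappa E_2)\lambda^{-2s}\big).$$
Because $1+m_j\le3\lambda^j$, we also have $k\le3\lambda^{s+2}/(\lambda-1)\le31\kappa\lambda^s$. Finally, smoothness gives $\mathcal E_k\le\frac L2(e_s+\varepsilon_s)^2\le\frac L2\mathcal V_s^2$. Substituting $\lambda^{-s}\le31\kappa/k$ proves the claim. ∎

*Proof of Theorem 1.* By Lemma 1, we may apply Lemma 4 with $E_1=182\Delta/\delta$ and $E_2=(128/\delta)^2R$, where $\Delta=4R/(2^b-1)$. ∎

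*Proof of Theorem 2.* Every completed phase has $2\le m_j\le k$. By Lemma 3, we may apply Lemma 4 with $E_1=4900\chi^2R\ln^2k/\delta^2$ and $E_2=0$. The second term in Lemma 4 is then at most a constant times the first. ∎

The lower bound combines the rectangle property of communication protocols [17] with Assouad's coordinatewise testing argument [18].

*Proof of Theorem 3.* Take $f_i(x)=\frac\mu2\|x-c_i\|^2$ with $c_i\in[0,R]^d$. Then $x^*=\bar c$, and $x^*-\nabla f_i(x^*)/L$ is a convex combination of $\bar c$ and $c_i$. Both assumptions therefore hold.

Given the design, the coordinates evolve separately. Fix one of them. The *homogeneous run at $c$* is the run in which every $c_i$ equals $c$ in this coordinate. Put $K=2\nu Bk$ and $\epsilon=R/K$. Call $J\in\{0,\dots,K-1\}$ *good* if the homogeneous runs at $J\epsilon$ and $(J+1)\epsilon$ produce identical messages for $k$ rounds.

*Step 1: a uniform $J$ is good with probability at least $1/2$.*

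In case (a), all agents in a homogeneous run have equal states and messages, so the consensus term vanishes. The common state obeys $x^+=\Pi_t[(1-\mu\alpha_t)x+\mu\alpha_tc]$ and is nondecreasing in $c$. Each of the $k$ common messages therefore changes at most $B$ times as $c$ increases. At most $Bk=K/2$ indices are not good.

In case (c), the map
$$(x,c)\mapsto(1-\beta_t-\mu\alpha_t)x+\beta_tA\mathcal Q(x,u_t)+\mu\alpha_tc\mathbf 1$$
is nondecreasing in every argument, and so is the projection. Each of the $nk$ messages is nondecreasing in $c$. At most $nBk=K/2$ indices are not good.

In case (b), as long as the two runs have produced identical messages, induction shows that their states differ by at most $\epsilon$ at each agent. All bins have length at least $2R/B$. By (2) and a union bound on the first differing message, $J$ fails to be good with probability at most $nk\epsilon B/(2R)=1/4$.

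*Step 2: mixed runs.* Suppose that $J$ is good and that each $c_i$ equals either $J\epsilon$ or $(J+1)\epsilon$ in this coordinate. Given the design, an agent's state depends only on its own $c_i$ and the earlier messages. By induction on time, each agent follows its trajectory from the corresponding homogeneous run. All such runs thus produce the same messages.

*Step 3: testing.* Split the agents into two groups, each of size at least $n/3$. For each coordinate $l$, draw a uniform index $J_l$ and two fair bits $\omega_l,\omega_l'$, all independent of each other and of the design. Give the two groups the values $(J_l+\omega_l)\epsilon$ and $(J_l+\omega_l')\epsilon$ in that coordinate.

Fix an agent $i$ and a coordinate $l$. Whether $J_l$ is good does not depend on the bits. When it is good, flipping the other group's bit changes neither $f_i$ nor any message, so $z_k^i$ is unchanged. The flip moves coordinate $l$ of $x^*$ by at least $\epsilon/3$. The squared error in this coordinate, averaged over the two values of the bit, is therefore at least $\epsilon^2/36$.

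Averaging over the random instance gives
$$\mathbf E\,\mathcal E_k\ge\frac\mu2\cdot d\cdot\frac12\cdot\frac{\epsilon^2}{36}=\frac{\mu dR^2}{576\,\nu^2B^2k^2}.$$
At least one instance has an error this large. ∎

## 6. A worked example

Both mechanisms can be checked by hand for two agents with $b=1$ and $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

Suppose that the states are $y$ and $-y$, with $0\le y\le r$. Independent rounding gives $\mathbf E(q_1-q_2)^2=2r^2+2y^2$, which remains large at consensus. With a shared dither, the messages differ only when the threshold falls between the states. This has probability $y/r$, so $\mathbf E(q_1-q_2)^2=4ry$.

For Design II, equation (6) gives $g_1=\frac13$ and $g_2=\frac38$. Hence
$$\frac P2=\frac12\begin{pmatrix}1&0\\\frac13&1\end{pmatrix}\begin{pmatrix}1&\frac38\\0&1\end{pmatrix}^2\begin{pmatrix}1&0\\\frac13&1\end{pmatrix}=\begin{pmatrix}\frac58&\frac38\\\frac38&\frac58\end{pmatrix}.$$
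Up to an error of order $r/M$, one block preserves the average and divides the disagreement by four.

## 7. Conclusions

Distributed two-time-scale gradient methods can converge with exponent $2$ using one bit per coordinate, a fixed grid, and stateless links. A shared dither gives $\mathcal O(1/k^2)$ for the compensated update, and a scheduled dither gives $\mathcal O(\ln^4k/k^2)$ for the original update. Within the classes of Theorem 3, no choice of step sizes, ranges, dithers or output rule improves the exponent. The optimal dependence on the condition number and on the network remains open.

## Appendix A. Useful inequalities

**Proposition 2.** *Let $F_i(x)$ be the projection of $x-\nabla f_i(x)/L$ onto $\mathcal X$. Under Assumptions 1 and 2, $x^*\in\mathcal X$, each $F_i$ is nonexpansive, and for all $x\in\mathbb R^d$,*
$$\Big\|\frac1n\sum_iF_i(x)-x^*\Big\|\le\Big(1-\frac1{2\kappa}\Big)\|x-x^*\|.$$

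*Proof.* A convex function with $L$-Lipschitz gradient satisfies [19, Theorem 2.1.5]
$$\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle.$$
Since projection is nonexpansive, expanding the square gives
$$\|F_i(x)-F_i(x')\|^2\le\|x-x'\|^2-\tfrac1L\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle.\tag{12}$$
In particular, $F_i$ is nonexpansive.

By Assumption 2, $F_i(x^*)=x^*-\nabla f_i(x^*)/L$. These points lie in $\mathcal X$ and average to $x^*$. Set $x'=x^*$ in (12) and average over $i$. Jensen's inequality and strong convexity bound the square of the desired norm by $(1-1/\kappa)\|x-x^*\|^2$. The claim follows from $\sqrt{1-1/\kappa}\le1-\frac1{2\kappa}$. ∎

## Appendix B. Proof of Lemma 2

Expanding the product gives $P=I+AZ$, where
$$Z=\sum_{p\ge1}\ \sum_{c_1<\dots<c_p}G_{c_p}AG_{c_{p-1}}\cdots AG_{c_1}.$$
The reversal $c\mapsto2\chi+1-c$ pairs each term with its transpose, so $Z$ is symmetric.

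Apply the factors of $P$ successively to $\mathbf 1$. When agent $j$ is active and its current entry is $y_j$, the factor adds $g_jy_j$ times column $j$ of $A$. Call $g_jy_j$ the *transfer* of $j$. Each agent is active twice, and the sum of its two transfers is $(Z\mathbf 1)_j$.

By induction upward through the colors, agent $j$ has entry $w_j$ at its first activation, so its first transfer is $\theta_j$. We show by induction downward that its total transfer is $1$. If this holds for all larger colors, then its entry at the second activation is
$$w_j+a_{jj}\theta_j+\sum_{i\succ j}a_{ij}.$$
By (6), the second transfer is $1-\theta_j$, as required.

Thus $Z\mathbf 1=\mathbf 1$, and by symmetry $\mathbf 1^TZ=\mathbf 1^T$. Since $P=I+AZ$ is nonnegative, $P/2$ is doubly stochastic.

Entrywise, we have $P\ge I+\sum_cAG_c\ge I+\frac49A$. Consequently
$$\tfrac12P=\tfrac12I+\tfrac29A+\tfrac5{18}S$$
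for a doubly stochastic matrix $S$, whose spectral norm is at most $1$. On $\mathbf 1^\perp$, the positive definite matrix $\frac12I+\frac29A$ has norm $\frac12+\frac29(1-\delta)$. Adding $\frac5{18}$ gives $1-2\delta/9$. ∎
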